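\documentclass[a4paper, 10pt, notitlepage]{article}
\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Implicit functions in codifferential calculus and solution operators of nonsmooth elliptic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equations $u = KN(x,u)$ in Banach lattices, where $K$ is linear and $N$ is approximated by differences of convex operators whose increments in $u$ are dominated by a positive operator $A$. Suppose that, up to a finite rank operator, $K = K_+ - K_-$, where $K_\pm$ are positive and the spectral radius of $(K_+ + K_-)A$ is less than $1/2$. We prove that every continuous solution satisfying a linear error bound inherits from $N$ codifferentiability, continuous codifferentiability and local representability as a difference of convex operators. The constant $1/2$ is sharp, and the spectral condition holds for every compact $K$ with values in $L^\infty$. We then consider the Dirichlet problem for $-\Delta u + \beta(u) = f$ on a bounded open subset of $\mathbb{R}^d$, with $\beta$ nondecreasing and locally Lipschitz. Its solution operator from $L^p$ to $L^\infty$ ($2 \le p < \infty$, $p > d/2$) is a difference of two continuous convex operators if and only if $\beta$ is a difference of two convex functions. The same equivalence holds for codifferentiability and for continuous codifferentiability.
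\end{abstract}

\section{Introduction}

Codifferential calculus \cite{DemRub} replaces the linear part of an increment by a difference of convex functions. Such approximations obey exact rules of computation, and they can depend continuously on the point even when the function is nonsmooth. The theory was extended to Banach lattices by Zaffaroni \cite{Zaffaroni}, and to abstract convex approximations with values in vector lattices by Dolgopolik \cite{Dolgopolik}.

The calculus of \cite{Dolgopolik} covers mappings given by formulae: sums, finite suprema and infima, and compositions with differentiable mappings. However, many lattice-valued mappings met in optimization are given by equations. A standard example is the operator $S \colon f \mapsto u$ defined by
\begin{equation} \label{PDE}
-\Delta u + \beta(u) = f \quad \text{in } \Omega, \qquad u = 0 \quad \text{on } \partial\Omega,
\end{equation}
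with a nonsmooth nondecreasing $\beta$. The case $\beta(u) = \max\{u, 0\}$ is studied in \cite{CCMW}. For convex $\beta$ the comparison principle shows that $S$ is concave, and pointwise convexity of solution operators has strong consequences \cite{ChristofWachsmuth}. This argument fails when $\beta$ has corners of both types, as $\max\{-1, \min\{u, 1\}\}$ does. It is then unclear whether $S$ is within the reach of codifferential calculus at all.

The closest results concern delta-convex mappings, whose nonlinearity is controlled by one real-valued convex function. Vesel\'y and Zaj\'\i\v{c}ek \cite{VZ} proved inverse and implicit function theorems for them when the unknown is finite-dimensional. Duda \cite{Duda} obtained stability under finite-dimensional perturbations, and showed that the inverse function theorem fails in $\ell^1$. This class differs from that of differences of convex operators (see \cite{VZ2}). For instance, $u \mapsto |u|$ is convex on $L^2(0,1)$ but is not delta-convex, since along the line $u_t(s) = t - s$ its derivative has infinite variation. These theorems also concern exact representations, whereas a codifferential is an approximation that varies with the point.

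In this article we prove an implicit function theorem for codifferentiable equations $u = KN(x,u)$ in Banach lattices (theorem~\ref{ThImplicit}). We suppose that the convex operators approximating $N$ are dominated by a positive operator $A$, that $K$ and $A$ satisfy the spectral condition stated in the abstract, and that a continuous solution with a linear error bound is given. The conclusion covers approximations at a point, continuous approximations and exact local representations. It also covers abstract codifferentials generated by affine functions of a fixed nonlinear mapping. The equation need not be monotone or contractive. At spectral radius $1/2$ the conclusion fails, even for a convex contraction of $\ell^2$ (example~\ref{ExSharp}).

The main application is theorem~\ref{ThElliptic}. For bounded $\Omega$ and nondecreasing locally Lipschitz $\beta$, the operator $S \colon L^p \to L^\infty$ ($2 \le p < \infty$, $p > d/2$) is codifferentiable, continuously codifferentiable, or globally a difference of continuous convex operators exactly when $\beta$ has the corresponding property. In the last case, tracking functionals for \eqref{PDE} are differences of convex functions of the control alone.

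The proof uses a Lyapunov--Schmidt reduction, the doubling of unknowns familiar from mixed monotone operators, and the device behind Hartman's composition theorem \cite{Hartman}. Its finite-dimensional step uses convex value functions that occur in the proof of the Vesel\'y--Zaj\'\i\v{c}ek theorem presented in \cite[section~4.2]{Zhang}. There the solution is recognised as a continuous selection of finitely many differences of such functions. We replace that argument by a closed formula which tolerates errors and depends continuously on the data. These two properties allow us to treat codifferentials.

\section{Preliminaries}

All spaces are real. Throughout, $X$ and $W$ are normed spaces, $D \subset X$ is open, and $E$ and $F$ are Banach lattices \cite{MeyerNieberg}. Convexity of an operator refers to the order of the target space. The spectral radius is denoted by $r(\cdot)$.

\subsection{Codifferentiable mappings}

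Fix a mapping $\pi \colon X \to W$ such that $\pi(0) = 0$ and $\|\pi(h)\| / \|h\|$ lies between two positive constants for small $h \ne 0$. The classical case is $W = X$, $\pi(h) = h$. In that case we omit $\pi$ from the terminology.

\begin{definition} \label{DefCodiff}
A mapping $\varphi \colon D \to E$ is called \emph{$\pi$-codifferentiable} at $x$ if there exist Lipschitz convex operators $P_x, Q_x \colon W \to E$, vanishing at the origin, such that
\[
\varphi(x+h) - \varphi(x) = P_x(\pi(h)) - Q_x(\pi(h)) + o(\|h\|).
\]
It is \emph{exactly} $\pi$-codifferentiable at $x$ if the remainder can be taken to vanish for all small $h$. It is \emph{continuously} $\pi$-codifferentiable on $D$ if, near every point of $D$, one can choose $P_x$ and $Q_x$ with a common Lipschitz constant and continuous in $x$ with respect to uniform convergence on bounded sets.
\end{definition}

Let us relate this definition to \cite{Dolgopolik}. Let $H$ consist of the mappings $a + T \circ \pi$, where $a \in E$ and $T \colon W \to E$ is bounded and linear. We give the pair $(a,T)$ the norm $\|a\| + \|T\|$.

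\begin{proposition} \label{PrRelation}
If $E$ is order complete, then $\pi$-codifferentiability implies strong $H$-codifferentiability in the sense of \cite{Dolgopolik}. If $E = L^\infty$ or $E = \mathbb{R}$, then a mapping is continuously $\pi$-codifferentiable if and only if, near every point, its strong $H$-codifferential is generated by bounded sets of pairs $(a,T)$ that are Hausdorff continuous in $x$.
\end{proposition}

\begin{proof}
By the Hahn--Banach--Kantorovich theorem \cite{KK}, a convex operator $P \colon W \to E$ has a subgradient $T$ at each point $\xi$. If $P$ is Lipschitz, then $T$ is bounded, since $\pm Tk \le P(\xi \pm k) - P(\xi)$. Hence $P \circ \pi$ is $H$-convex, which proves the first assertion.

Let $E = L^\infty$ or $E = \mathbb{R}$, and let the operators $P_x$ be $L$-Lipschitz. Denote by $\mathcal{U}(x)$ the set of all $(a,T)$ such that $\|T\| \le L$, $a \ge -2L$ and $a + T \le P_x$ on the unit ball. This set is bounded. It contains the supporting operators at all points of the unit ball, so it generates $P_x$ there. If $\|P_x - P_{x'}\| \le \varepsilon$ on the unit ball and $(a,T) \in \mathcal{U}(x)$, then $((a - \varepsilon) \vee (-2L), T) \in \mathcal{U}(x')$. Thus $\mathcal{U}$ is Hausdorff continuous. The same argument applies to $Q_x$.

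Conversely, the supremum of a bounded set of affine operators is Lipschitz and convex. Replacing the set by one at Hausdorff distance $\varepsilon$ changes the supremum at $\xi$ by at most $\varepsilon \max\{1, \|\xi\|\}$. It remains to subtract the values at the origin.
\end{proof}

\subsection{Dominated convex operators}

Let $A \colon E \to F$ be a positive linear operator. We say that $M \colon W \times E \to F$ is \emph{dominated by $A$} if
\[
|M(\xi,u) - M(\xi,u')| \le A|u - u'| \quad \forall \xi \in W, \ \forall u, u' \in E.
\]
In this case denote $\widetilde{M}(\xi,v,w) = M(\xi, v - w) + A(v + w)$.

\begin{proposition} \label{PrCompos}
Let $M$ be convex and dominated by $A$. If $v, w \colon W \to E$ are convex, then so is $\xi \mapsto \widetilde{M}(\xi, v(\xi), w(\xi))$. Moreover, for all $v, w, v', w' \in E$,
\begin{equation} \label{TildeLip}
|\widetilde{M}(\xi,v,w) - \widetilde{M}(\xi,v',w')| \le 2A \big( |v - v'| \vee |w - w'| \big).
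\end{equation}
\end{proposition}

\begin{proof}
The operator $\widetilde{M}$ is convex, and domination makes it nondecreasing in $v$ and in $w$. This gives the first assertion. The second follows from the identity $|a - b| + |a + b| = 2(|a| \vee |b|)$.
\end{proof}

For a bounded linear operator $K \colon F \to E$ define
\[
r_*(K,A) = \inf r\big( (K_+ + K_-)A \big).
\]
The infimum is taken over all decompositions $K = K_0 + K_+ - K_-$ in which $K_\pm$ are positive and $K_0$ is bounded and of finite rank.

\begin{remark} \label{RmCompact}
If $E = L^\infty$ and $K$ is compact, then $r_*(K,A) = 0$ for every $A$. Indeed, $L^\infty$ has the approximation property, so $T = K - K_0$ can be given arbitrarily small norm. The Riesz--Kantorovich formula $|T|f = \sup_{|g| \le f} |Tg|$, $f \ge 0$, shows that $T$ has a modulus and that $\| |T| \| = \|T\|$. Take for $K_\pm$ the positive and negative parts of $T$.
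\end{remark}

\section{Solution of model equations}

In this section we express the solution of an equation through convex operators, using only operations that are stable under uniform perturbations.

\subsection{A formula in finite dimensions}

We write $|y|$ for the $\ell^1$-norm of $y \in \mathbb{R}^m$, and $e_1, \ldots, e_m$ for the standard basis. Given $L, \kappa > 0$, fix a finite set $V \subset [-L,L]^m$ that is a $\kappa/2$-net of this cube in the maximum norm.

\begin{proposition} \label{PrFormula}
Let $g \colon \mathbb{R}^m \to \mathbb{R}$ be convex and $L$-Lipschitz, let $\rho \colon \mathbb{R}^m \to \mathbb{R}$ be continuous, and let $B \subset \mathbb{R}^m$ be nonempty and compact. Define
\begin{gather}
\tau(\lambda,\eta) = \min_{y \in B} \big( g(y) + \lambda \rho(y) - \langle \eta, y \rangle \big), \notag \\
Y_j = \frac{2}{\kappa} \min_{\eta \in V} \Big( \tau\big(1, \eta - \tfrac{\kappa}{2} e_j\big) - \tau\big(\tfrac12, \eta\big) \Big). \label{Formula}
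\end{gather}
Suppose that $y^* \in B$, $\rho(y^*) \le \varepsilon$, and $\rho(y) \ge \kappa |y - y^*| - \varepsilon$ for all $y \in B$. Then $|Y_j - y_j^*| \le 3\varepsilon/\kappa$ for every $j$.
\end{proposition}

\begin{proof}
For any $\eta$ and any $y \in B$ one has
\[
g(y) + \rho(y) - \langle \eta, y \rangle + \tfrac{\kappa}{2} y_j
\ge \tau(\tfrac12,\eta) + \tfrac12 \rho(y) + \tfrac{\kappa}{2} y_j
\ge \tau(\tfrac12,\eta) + \tfrac{\kappa}{2} y_j^* - \tfrac{\varepsilon}{2}.
\]
Hence $Y_j \ge y_j^* - \varepsilon/\kappa$.

Choose $\eta \in V$ within $\kappa/2$ of a subgradient of $g$ at $y^*$. The subgradient inequality and the lower bound on $\rho$ give $\tau(\frac12,\eta) \ge g(y^*) - \langle \eta, y^* \rangle - \varepsilon/2$. Substituting $y = y^*$ gives
\[
\tau\big(1, \eta - \tfrac{\kappa}{2} e_j\big) \le g(y^*) + \varepsilon - \langle \eta, y^* \rangle + \tfrac{\kappa}{2} y_j^*.
\]
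Therefore $Y_j \le y_j^* + 3\varepsilon/\kappa$.
\end{proof}

\subsection{Equations in Banach lattices}

\begin{definition}
An \emph{$\ell$-model} is a pair $M = (M_1, M_2)$ of convex operators $W \times E \to F$ that vanish at $(0,0)$, are dominated by $A$, and are $\ell$-Lipschitz in the first argument. We write $M_0 = M_1 - M_2$ and $T_M(\xi,u) = u - K M_0(\xi,u)$.
\end{definition}

\begin{theorem} \label{ThSolver}
Let $r_*(K,A) < 1/2$ and $c, \ell, \gamma > 0$. There exist $C \ge \gamma$ and a rule assigning to every $\ell$-model $M$ two $C$-Lipschitz convex operators $P_M, Q_M \colon W \to E$, vanishing at the origin, with the following properties.
\begin{enumerate}
\item Suppose that $\xi \in W$, $u^* \in E$ and $\varepsilon \ge 0$ satisfy $\|u^*\| \le \gamma \|\xi\|$, $\|T_M(\xi,u^*)\| \le \varepsilon$ and
\[
\|T_M(\xi,u)\| \ge c \|u - u^*\| - \varepsilon \quad \text{whenever } \|u\| \le C\|\xi\|.
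\]
Then $\|P_M(\xi) - Q_M(\xi) - u^*\| \le C\varepsilon$.

\item For any two $\ell$-models $M$ and $M'$,
\[
\|P_M(\xi) - P_{M'}(\xi)\| + \|Q_M(\xi) - Q_{M'}(\xi)\|
\le C \max_{i = 1,2} \sup_{\|u\| \le C\|\xi\|} \|M_i(\xi,u) - M_i'(\xi,u)\|.
\]

\item If $M_1$ and $M_2$ are positively homogeneous, then so are $P_M$ and $Q_M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a decomposition $K = K_0 + K_+ - K_-$ such that $R = 2(K_+ + K_-)A$ has spectral radius less than one. Then $J = (I - R)^{-1} = \sum_{n \ge 0} R^n$ is positive. Every bounded functional on $F$ is a difference of positive ones, so $K_0 = \sum_{j=1}^m f_j(\cdot) z_j$ with $z_j \in E$ and positive functionals $f_j$. All constants below are independent of $M$, and $C$ is chosen last.

\emph{Step 1. Elimination of the infinite-dimensional part.} For $\xi \in W$ and $y \in \mathbb{R}^m$ consider the system
\begin{equation} \label{Doubled}
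\begin{aligned}
v &= \sum\nolimits_j y_j z_j + K_+ \widetilde{M}_1(\xi,v,w) + K_- \widetilde{M}_2(\xi,v,w), \\
w &= K_+ \widetilde{M}_2(\xi,v,w) + K_- \widetilde{M}_1(\xi,v,w).
\end{aligned}
\end{equation}
Write it as $\omega = \Theta\omega$, where $\omega = (v,w)$, and put $d(\omega,\omega') = |v - v'| \vee |w - w'|$. By \eqref{TildeLip}, $d(\Theta\omega, \Theta\omega') \le R\, d(\omega,\omega')$. Consequently, the iterates $\Theta^n(0,0)$ converge to a unique fixed point $\omega = \omega(\xi,y)$. Applying $J$ to the inequality $(I - R)d(\omega',\omega) \le d(\omega',\Theta\omega')$, one gets
\begin{equation} \label{Aposteriori}
d(\omega',\omega) \le J\, d(\omega', \Theta\omega') \quad \forall \omega' \in E \times E.
\end{equation}

By proposition~\ref{PrCompos} and induction, both components of every iterate are convex in $(\xi,y)$. The positive cone is closed, so $v$ and $w$ are convex. They vanish at the origin. By \eqref{Aposteriori} they are Lipschitz, and
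\begin{equation} \label{DomInY}
d\big(\omega(\xi,y), \omega(\xi,y')\big) \le |y - y'|\, z, \qquad z = J \sum\nolimits_j |z_j|.
\end{equation}
Subtracting the equations \eqref{Doubled}, one finds that $U = v - w$ satisfies
\begin{equation} \label{EqU}
U = \sum\nolimits_j y_j z_j + (K_+ - K_-) M_0(\xi,U).
\end{equation}

\emph{Step 2. The reduced equation.} The functions
\[
a_j(\xi,y) = f_j\big(\widetilde{M}_1(\xi,\omega(\xi,y))\big), \qquad
b_j(\xi,y) = f_j\big(\widetilde{M}_2(\xi,\omega(\xi,y))\big)
\]
are convex and Lipschitz. Define
\[
g = \sum\nolimits_j (a_j + b_j), \qquad \rho = \sum\nolimits_j |y_j - a_j + b_j|.
\]
Since $g + \rho = \sum_j \max\{2b_j + y_j, 2a_j - y_j\}$, the function $g + \lambda\rho$ is convex in $(\xi,y)$ for all $\lambda \in [0,1]$. Let $L$ be a Lipschitz constant of both $g$ and $\rho$ with respect to $y$. By \eqref{EqU},
\begin{equation} \label{Residual}
T_M(\xi, U(\xi,y)) = \sum\nolimits_j (y_j - a_j + b_j) z_j.
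\end{equation}
Put
\begin{gather*}
\gamma' = 2(\ell + \gamma\|A\|) \sum\nolimits_j \|f_j\|, \qquad C_1 = 2\|A\| \sum\nolimits_j \|f_j\|, \\
\kappa = \big( 1 + C_1 c^{-1} \max\nolimits_j \|z_j\| \big)^{-1}, \qquad B_\xi = \{ y \mid |y| \le \gamma'\|\xi\| \}.
\end{gather*}

Suppose that $\xi$, $u^*$ and $\varepsilon$ are as in assertion 1. Set $y_j^* = f_j(M_0(\xi,u^*))$, so that $y^* \in B_\xi$. The vector $u^*$ satisfies \eqref{EqU} for $y = y^*$ up to the error $T_M(\xi,u^*)$. Since $M_0$ is dominated by $2A$, it follows that $|u^* - U(\xi,y^*)| \le J|T_M(\xi,u^*)|$. Thus
\begin{equation} \label{UStar}
\|u^* - U(\xi,y^*)\| \le \|J\| \varepsilon.
\end{equation}
Next, $a_j - b_j - y_j^* = f_j(M_0(\xi,U) - M_0(\xi,u^*))$, whence
\[
\big| \rho(\xi,y) - |y - y^*| \big| \le C_1 \|U(\xi,y) - u^*\|.
\]
For $y \in B_\xi$ one has $\|U(\xi,y)\| \le C\|\xi\|$ if $C$ is large. The assumed lower bound and \eqref{Residual} then give $c\|U - u^*\| \le \varepsilon + \rho \max_j \|z_j\|$. Combining these estimates, we obtain
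\begin{equation} \label{ReducedBound}
\rho(\xi,y^*) \le C_1\|J\|\varepsilon, \qquad
\rho(\xi,y) \ge \kappa|y - y^*| - C_1\varepsilon/c \quad \forall y \in B_\xi.
\end{equation}

\emph{Step 3. Construction of $P_M$ and $Q_M$.} For every $\xi \in W$ define $\tau_\xi(\lambda,\eta)$ and $Y(\xi)$ as in proposition~\ref{PrFormula}, using $g(\xi,\cdot)$, $\rho(\xi,\cdot)$ and $B_\xi$. The functions minimised in \eqref{Formula} are Lipschitz in $y$ with constant $L' = 3L + 1$. Radial projection onto $B_\xi$ therefore shows that
\[
\tau_\xi(\lambda,\eta) + L'\gamma'\|\xi\| =
\inf_{y \in \mathbb{R}^m} \Big( (g + \lambda\rho)(\xi,y) - \langle \eta, y \rangle + L' \max\{|y|, \gamma'\|\xi\|\} \Big).
\]
The right-hand side is a partial infimum of a convex function. Hence it is convex in $\xi$. It is also Lipschitz and vanishes at $\xi = 0$.

The added term $L'\gamma'\|\xi\|$ cancels in \eqref{Formula}. By the identity
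\[
\min_\eta (s_\eta - t_\eta) = \sum_\eta s_\eta - \max_\eta \Big( t_\eta + \sum_{\eta' \ne \eta} s_{\eta'} \Big)
\]
we get $Y_j = \sigma_j - \theta_j$, where $\sigma_j$ and $\theta_j$ are Lipschitz convex functions vanishing at the origin. Define
\begin{align*}
P_M(\xi) &= v(\xi,Y(\xi)) + \sum\nolimits_j (\sigma_j(\xi) + \theta_j(\xi))\, z, \\
Q_M(\xi) &= w(\xi,Y(\xi)) + \sum\nolimits_j (\sigma_j(\xi) + \theta_j(\xi))\, z.
\end{align*}
By \eqref{DomInY}, $v$ and $w$ are dominated by the positive operator $y \mapsto (\sum_j y_j) z$. Thus $P_M$ and $Q_M$ are convex by proposition~\ref{PrCompos}. They are Lipschitz and vanish at the origin.

\emph{Step 4. Verification.} One has $P_M(\xi) - Q_M(\xi) = U(\xi,Y(\xi))$. Under the assumptions of assertion 1, proposition~\ref{PrFormula} and \eqref{ReducedBound} bound $|Y(\xi) - y^*|$ by a multiple of $\varepsilon$. Together with \eqref{DomInY} and \eqref{UStar}, this proves assertion 1.

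Let $\delta$ be the maximum on the right-hand side of assertion 2. If $y \in B_\xi$ or $y = Y(\xi)$, then $\|U(\xi,y)\| \le C\|\xi\|$ for large $C$. For these $y$, the solution of \eqref{Doubled} for $M$ satisfies the system for $M'$ with an error $O(\delta)$. By \eqref{Aposteriori} the two solutions differ by $O(\delta)$. The same bound follows in turn for $a_j$ and $b_j$, for $\tau_\xi$, for $\sigma_j$ and $\theta_j$, and, by \eqref{DomInY}, for $P_M$ and $Q_M$. This proves assertion 2. Every operation in the construction preserves positive homogeneity, which gives assertion 3.
\end{proof}

\section{Codifferentiability of implicit functions}

Let $N$ be a mapping from an open subset of $X \times E$ to $F$. A continuous mapping $\varphi \colon D \to E$ is called a \emph{nondegenerate solution} of $u = KN(x,u)$ if $\varphi(x) = KN(x,\varphi(x))$ on $D$ and there exists $c > 0$ such that
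\begin{equation} \label{ErrorBound}
\|u - KN(x,u)\| \ge c\|u - \varphi(x)\|
\end{equation}
for all $(x,u)$ in a neighbourhood of the graph of $\varphi$. This condition is imposed only on the equation itself. Its approximations may have several solutions or none.

\begin{theorem} \label{ThImplicit}
Let $x \in D$, and suppose that:
\begin{enumerate}
\item $r_*(K,A) < 1/2$;
\item $\varphi$ is a nondegenerate solution of $u = KN(x,u)$;
\item for some $\ell$ there is an $\ell$-model $M^x$ such that
\begin{equation} \label{Expansion}
N(x+h, \varphi(x)+k) - N(x,\varphi(x)) = M_0^x(\pi(h),k) + o(\|h\| + \|k\|).
\end{equation}
\end{enumerate}
Then $\varphi$ is $\pi$-codifferentiable at $x$, with sublinear $P_x$ and $Q_x$ if $M^x$ is positively homogeneous. If the remainder in \eqref{Expansion} vanishes near $(0,0)$, then $\varphi$ is exactly $\pi$-codifferentiable at $x$.

Suppose, moreover, that \eqref{Expansion} holds at every $x \in D$ with the same $A$ and $\ell$, and that $M^x$ is continuous in $x$ with respect to uniform convergence on bounded sets. Then $\varphi$ is continuously $\pi$-codifferentiable on $D$.
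\end{theorem}

\begin{proof}
Put $\xi = \pi(h)$ and $u^* = \varphi(x+h) - \varphi(x)$. For small $h$, inequality \eqref{ErrorBound} at $(x+h,\varphi(x))$ and expansion \eqref{Expansion} give
\[
c\|u^*\| \le \|K\|\, \|N(x+h,\varphi(x)) - N(x,\varphi(x))\| \le (2\ell + 1)\|K\|\, \|\xi\|.
\]
Apply theorem~\ref{ThSolver} with $\gamma = 1 + (2\ell+1)\|K\|/c$. Let $\varepsilon(h)$ be $\|K\|$ times the supremum of the norm of the remainder in \eqref{Expansion} over $\|k\| \le C\|\xi\|$. Then $\varepsilon(h) = o(\|h\|)$, and for these $k$
\[
\big\| T_{M^x}(\xi,k) - \big( \varphi(x) + k - KN(x+h,\varphi(x)+k) \big) \big\| \le \varepsilon(h).
\]
The expression in the inner brackets vanishes at $k = u^*$. By \eqref{ErrorBound}, its norm is at least $c\|k - u^*\|$ when $h$ is small. Assertion 1 of theorem~\ref{ThSolver} yields
\[
\|\varphi(x+h) - \varphi(x) - P_{M^x}(\xi) + Q_{M^x}(\xi)\| \le C\varepsilon(h).
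\]
In the exact case $\varepsilon(h) = 0$ for small $h$. Sublinearity follows from assertion 3. Under the last assumptions of the theorem, the constants $c$, $\ell$ and $\gamma$ do not depend on $x$, so continuity follows from assertion 2.
\end{proof}

\begin{remark}
Let a real-valued function $f_0(x,u)$ have an expansion \eqref{Expansion} with a model $M$ dominated by a positive functional. By proposition~\ref{PrCompos}, the function $f_0(\cdot,\varphi(\cdot))$ is $\pi$-codifferentiable at $x$, with the convex components $\widetilde{M}_i(\xi,P_x(\xi),Q_x(\xi))$. Thus, under the assumptions of theorem~\ref{ThImplicit}, the constraint $u = KN(x,u)$ can be eliminated before applying the optimality conditions of \cite[section~5]{Dolgopolik}. The multiplier rules stated there require smooth equality constraints.
\end{remark}

Let us show that the constant $1/2$ is sharp.

\begin{example} \label{ExSharp}
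Let $X = \mathbb{R}^2$, $E = F = \ell^2$ and $K = I$. For $x = (t,s)$ define
\[
N(x,u)_0 = t, \qquad N(x,u)_{n+1} = \tfrac12 |u_n| - 4^{-n-1}s, \quad n \ge 0.
\]
The operator $N$ is sublinear and Lipschitz. It is dominated by one half of the right shift, which we take as $A$. Hence $r_*(K,A) \le 1/2$, and \eqref{Expansion} holds exactly at the origin with the model $(N,0)$. Since $N(x,\cdot)$ is a contraction, there is a unique solution $\varphi$. It is Lipschitz, positively homogeneous and nondegenerate.

By induction, $\varphi_n(\cdot,1)$ consists on $[-1,1]$ of $2^n$ affine pieces with alternating slopes $\pm 2^{-n}$, each having range $[-4^{-n}, 4^{-n}]$. For $n \ge 1$ the total variation of its slope is therefore $(2^n - 1)2^{1-n} \ge 1$.

Suppose that $P$ and $Q$ are convex operators from a neighbourhood of the origin to $\ell^2$, vanishing at the origin, such that $\varphi(\alpha h) = P(\alpha h) - Q(\alpha h) + o(\alpha)$ as $\alpha \downarrow 0$ for every $h$. Then $\varphi_n = P_n'(0;\cdot) - Q_n'(0;\cdot)$. Put $k_n = P_n'(0;\cdot) + Q_n'(0;\cdot)$. The variation computed above is at most the total increase of the slope of the convex function $k_n(\cdot,1)$. Since $k_n$ is sublinear, for a fixed small $\alpha > 0$ we get
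\[
1 \le k_n(1,0) + k_n(-1,0) \le \frac{1}{\alpha} \big( (P+Q)(\alpha,0) + (P+Q)(-\alpha,0) \big)_n \quad \forall n \ge 1.
\]
This is impossible for an element of $\ell^2$. Thus $\varphi$ is not codifferentiable at the origin, even in the weak (directional) sense.
\end{example}

\section{Nonsmooth elliptic equations}

\subsection{A characterization of codifferentiable solution operators}

Let $\Omega \subset \mathbb{R}^d$ be a nonempty bounded open set, let $2 \le p < \infty$ and $p > d/2$, and let $\beta \colon \mathbb{R} \to \mathbb{R}$ be nondecreasing and locally Lipschitz. Denote by $G$ the inverse of the Dirichlet operator $-\Delta$.

The Gaussian bound for the heat kernel \cite{Davies} gives $\|e^{t\Delta}\|_{L^p \to L^\infty} = O(t^{-d/(2p)})$. Consider the identity
\[
G = \int_0^s e^{t\Delta}\, dt + e^{s\Delta} G.
\]
The norm of the first term, as an operator from $L^p$ to $L^\infty$, tends to zero with $s$. The second term is compact, since $G$ is compact on $L^2$ and $e^{s\Delta}$ maps $L^2$ boundedly to $L^\infty$. Hence $G \colon L^p \to L^\infty$ is compact, and $r_*(G,A) = 0$ for every $A$ by remark~\ref{RmCompact}.

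By standard monotonicity and truncation arguments, \eqref{PDE} has a unique solution $S(f) \in H_0^1 \cap L^\infty$ for every $f \in L^p$. The weak maximum principle gives
\begin{equation} \label{SLip}
|S(f) - S(f')| \le G|f - f'|.
\end{equation}

\begin{theorem} \label{ThElliptic}
Under the above assumptions on $\Omega$, $p$ and $\beta$, the following statements hold for $S \colon L^p(\Omega) \to L^\infty(\Omega)$.
\begin{enumerate}
\item $S$ is codifferentiable at every point if and only if $\beta$ is, that is, if and only if $\beta$ has both one-sided derivatives at every point. In this case the approximating operators can be chosen sublinear.

\item $S$ is continuously codifferentiable on $L^p$ if and only if $\beta$ is continuously codifferentiable on $\mathbb{R}$.

\item $S$ is a difference of two continuous convex operators on the whole of $L^p$ if and only if $\beta$ is a difference of two convex functions on $\mathbb{R}$. If these functions are Lipschitz, then the operators can be chosen Lipschitz.
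\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take $E = L^\infty$, $X = F = L^p$, $K = G$ and $N(f,u) = f - \beta(u)$. Let us check \eqref{ErrorBound}. For $u \in L^\infty$ put $e = u - GN(f,u)$ and $w = u - S(f) - e$. Write $\beta(u) - \beta(S(f)) = a \cdot (u - S(f))$, where $a \ge 0$ is bounded. Then $w \in H_0^1$ and
\[
-\Delta w + a(w + e) = 0.
\]
Testing with $(\pm w - \|e\|_\infty)_+$ gives $\|w\|_\infty \le \|e\|_\infty$. Thus \eqref{ErrorBound} holds everywhere with $c = 1/2$.

To prove statements 1 and 2, restrict $f$ to an open ball. By \eqref{SLip}, the values of $S(f)$ lie in a compact interval $I_0$. For $t \in I_0$ choose uniformly Lipschitz convex functions $b_{1,t}$ and $b_{2,t}$, vanishing at zero, such that
\[
\beta(t+s) - \beta(t) = b_{1,t}(s) - b_{2,t}(s) + o(s).
\]
For statement 1 take $b_{1,t}(s) = \beta'(t;s) + L|s|$ and $b_{2,t}(s) = L|s|$, where $L$ is a Lipschitz constant of $\beta$ near $I_0$. For statement 2 use a partition of unity to choose them continuous in $(t,s)$. With $u = S(f)$ define, pointwise on $\Omega$,
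\[
M_1^f(h,k) = h + b_{2,u}(k), \qquad M_2^f(h,k) = b_{1,u}(k).
\]
This is a $1$-model dominated by a multiple of the embedding $L^\infty \subset L^p$.

Let $\varepsilon(t,\delta)$ be the supremum over $0 < |s| \le \delta$ of the modulus of the scalar remainder divided by $|s|$. It is Borel in $t$, is bounded for $\delta \le 1$, and tends to zero with $\delta$. The remainder in \eqref{Expansion} has $L^p$-norm at most
\[
\|k\|_\infty\, \big\| \varepsilon(u(\cdot), \|k\|_\infty) \big\|_p = o(\|k\|_\infty),
\]
by dominated convergence. For statement 2, the continuity of $f \mapsto M^f$ follows from \eqref{SLip} and the uniform continuity of $b_{i,t}(s)$ on compact sets. Theorem~\ref{ThImplicit} now gives both implications.

For statement 3, suppose first that $\beta = \beta_1 - \beta_2$ with Lipschitz convex $\beta_i$. Put $\xi = f - \beta(0)$ and
\[
M_1(\xi,u) = \xi + \beta_2(u) - \beta_2(0), \qquad M_2(\xi,u) = \beta_1(u) - \beta_1(0).
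\]
Theorem~\ref{ThSolver}, with $\varepsilon = 0$ and $\gamma = \|G\|$, gives $S(f) = P_M(\xi) - Q_M(\xi)$ for all $f$.

In the general case, on any ball of $L^p$ the operator $S$ is unchanged if $\beta$ is extended by constants outside a large interval. The modified function has a derivative of bounded variation, so it is a difference of Lipschitz convex functions. Thus for every $n \ge 0$ there are Lipschitz convex operators $P_n, Q_n$ on $L^p$ such that $S = P_n - Q_n$ for $\|f\| \le n+2$.

We glue these representations in the manner of \cite{Hartman}. Let $\mu_n$ bound $\|Q_n\|$ on this ball, and put
\[
R_n(f) = \big( Q_n(f) + 4\mu_n(\|f\| - n + \tfrac34) \big)_+.
\]
The operator $R_n$ is convex and vanishes for $\|f\| \le n-1$. The expression in brackets is nonnegative for $n - \frac12 \le \|f\| \le n+2$. Hence $Q = \sum_n R_n$ is a locally finite sum of continuous convex operators, and $S + R_n$ is convex near every $f$ with $n \le \|f\| < n+1$. Therefore $S + Q$ is locally convex. Applying positive functionals shows that it is convex, and $S = (S+Q) - Q$ is the required representation.

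\emph{Necessity.} We recover $\beta$ from $S$ by solving three scalar equations. Fix $t_0 \in \mathbb{R}$ and put $b(s) = \beta(t_0+s) - \beta(t_0)$. We may suppose that $0 \in \Omega$. Choose $u_0 \in C_c^\infty(\Omega)$ equal to $t_0$ near the origin, and let $f_0 = -\Delta u_0 + \beta(u_0)$.

Let $\Gamma$ be the radial fundamental solution of $-\Delta$, and let $\Sigma = \{1 < |x| < 2\}$, where $|x|$ is the Euclidean norm. Put
\[
\psi_1 = \mathbf{1}_{\{|x|<1\}}, \qquad \psi_2 = \mathbf{1}_\Sigma, \qquad \psi_3 = \Gamma \mathbf{1}_\Sigma.
\]
Choose $\zeta_1, \zeta_2, \zeta_3 \in C_c^\infty(\{|x|<3\})$ such that $\zeta_1$ is supported in the unit ball and has integral one, while $\zeta_2 = 1$ and $\zeta_3 = \Gamma$ on $\Sigma$. The matrix $Z = (\int \zeta_i \psi_j)$ is invertible: its first row is $(1,0,0)$, and its lower right block is the Gram matrix of $\psi_2$ and $\psi_3$.

Let $\delta > 0$ be small. For $y \in \mathbb{R}^3$ and $|x| < 3$ define
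\[
w_y(x) = S\Big( f_0 + \sum\nolimits_j y_j \psi_j(\cdot/\delta) \Big)(\delta x) - t_0.
\]
Then $-\Delta w_y = \delta^2 (\sum_j y_j\psi_j - b(w_y))$ for $|x| < 3$, and therefore
\[
\Lambda_i(y) := -\delta^{-2} \int w_y \Delta\zeta_i = (Zy)_i - \int \zeta_i\, b(w_y).
\]
By \eqref{SLip}, the last integral has Lipschitz constant $O(\delta^{d/p})$ near $y = 0$. Hence, for small $\delta$, there exists $c > 0$ such that
\begin{equation} \label{LambdaBound}
|\Lambda(y) - \Lambda(y')| \ge c|y - y'| \quad \text{for all } y, y' \text{ near } 0.
\end{equation}

We now construct solutions that are constant near the origin. Let $\Pi$ be the orthogonal projection of $L^2(\Sigma)$ onto the span of $\psi_2$ and $\psi_3$. Choose $q_0$ in this span with $\int q_0 = 0$ and $\int \Gamma q_0 = 1$. For small $\delta$ and $|t|$, the contraction principle gives a radial solution $q \in L^\infty(\Sigma)$ of
\[
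q = t q_0 - \delta^2 (I - \Pi)\big[ b(\Gamma * q)|_\Sigma \big].
\]
It is Lipschitz in $t$ and vanishes at $t = 0$. Since $\int q = 0$ and $\int \Gamma q = t$, Newton's theorem on radial potentials shows that $w = \Gamma * q$ equals $t$ for $|x| \le 1$ and vanishes for $|x| \ge 2$. Define $y(t)$ by
\[
y_1(t) = b(t), \qquad y_2(t)\psi_2 + y_3(t)\psi_3 = \delta^{-2} t q_0 + \Pi\big[ b(w)|_\Sigma \big].
\]
Then $y(\cdot)$ is continuous, $y(0) = 0$, and
\[
-\Delta w = \delta^2 \Big( \sum\nolimits_j y_j(t)\psi_j - b(w) \Big) \quad \text{on } \mathbb{R}^d.
\]
Thus $u_0 + w(\cdot/\delta)$ solves \eqref{PDE} with the right-hand side corresponding to $y(t)$. By uniqueness, $w = w_{y(t)}$ for $|x| < 3$. Every $\zeta_i$ is harmonic on $\Sigma$, so
\[
\Lambda(y(t)) = t\lambda, \qquad \lambda_i = -\delta^{-2} \int_{|x|<1} \Delta\zeta_i.
\]
By \eqref{LambdaBound}, $y(\cdot)$ is a nondegenerate solution of $y = y - \Lambda(y) + t\lambda$ near $t = 0$.

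Up to constants, the components of $\Lambda$ are obtained from $S$ by an affine substitution and by applying bounded linear functionals. Each such functional is a difference of positive ones. Hence $\Lambda$ is codifferentiable, or continuously codifferentiable, whenever $S$ is. In the case of statement 3 its components are differences of convex functions on $\mathbb{R}^3$, so $\Lambda$ is exactly codifferentiable.

Every Lipschitz mapping of $\mathbb{R}^3$ into itself is dominated by a positive matrix, and $K = I$ has finite rank. Theorem~\ref{ThImplicit} therefore transfers the relevant property to
\[
y_1(t) = \beta(t_0+t) - \beta(t_0).
\]
Since $t_0$ is arbitrary, this proves necessity in statements 1 and 2. In statement 3 it shows that $\beta$ is locally a difference of convex functions. Its right derivative then has locally bounded variation, and integrating the Jordan decomposition gives a representation on $\mathbb{R}$.
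\end{proof}

By proposition~\ref{PrRelation}, statement 2 is a statement about Hausdorff continuous codifferentials in the sense of \cite{Dolgopolik}.

\subsection{Two further applications}

\begin{corollary}
Under the assumptions of theorem~\ref{ThElliptic}, let $\beta$ be a difference of convex functions, and let $u_d \in L^2(\Omega)$. Then $f \mapsto \|S(f) - u_d\|_2^2$ is a difference of two continuous convex functions on $L^p(\Omega)$.
\end{corollary}

\begin{proof}
On a ball of $L^p$ one has $S = P - Q$, with $P$ and $Q$ Lipschitz and convex, and $\|S(f)\|_\infty \le \mu$ for some $\mu$. Let $j$ be a convex $2\mu$-Lipschitz function equal to $s^2$ on $[-\mu,\mu]$. The convex functional $u \mapsto \int (j(u) - 2uu_d)$ is dominated by $u \mapsto \int (2\mu + 2|u_d|)u$. By proposition~\ref{PrCompos}, the given function is a difference of Lipschitz convex functions on the ball. These representations are glued as in the proof of theorem~\ref{ThElliptic}.
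\end{proof}

The nonlinearity may also depend on the gradient, as in viscous Hamilton--Jacobi equations with nonconvex Hamiltonians.

\begin{theorem}
Let $\Omega \subset \mathbb{R}^d$ be a bounded $C^{1,1}$ domain, and let $2 \le d < p < \infty$. Suppose that $\beta \colon \mathbb{R} \times \mathbb{R}^d \to \mathbb{R}$ is a difference of Lipschitz convex functions and is nondecreasing in its first argument. Then for every $f \in L^p$ the equation $-\Delta u + \beta(u,\nabla u) = f$ has a unique solution $u \in W^{2,p} \cap W_0^{1,p}$. The mapping $f \mapsto (u,\nabla u)$ is a difference of two Lipschitz convex operators from $L^p$ to $(L^\infty)^{d+1}$.
\end{theorem}

\begin{proof}
We may suppose that $\beta(0,0) = 0$. The operator $K = (G,\nabla G)$ is compact from $L^p$ to $E = (L^\infty)^{d+1}$, which is itself an $L^\infty$ space. The equation takes the form $z = K(f - \beta(z))$.

For $z, z' \in E$, difference quotients in the successive coordinates give $\beta(z) - \beta(z') = \langle a, z - z' \rangle$, where $a = (a_0, \ldots, a_d)$ is bounded by a fixed constant and $a_0 \ge 0$. The Aleksandrov maximum principle and the global $W^{2,p}$ estimate \cite[theorems~9.1 and~9.13]{GT} yield, uniformly over such $a$,
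\begin{equation} \label{LinearEstimate}
\|(w,\nabla w)\|_E \le C_2 \big\| -\Delta w + \langle a, (w,\nabla w) \rangle \big\|_p
\quad \forall w \in W^{2,p} \cap W_0^{1,p}.
\end{equation}
Thus every solution of $z = \lambda K(f - \beta(z))$, $\lambda \in [0,1]$, satisfies $\|z\| \le C_2\|f\|_p$. Schaefer's fixed point theorem gives a solution $z^*$ for $\lambda = 1$.

For any $z \in E$ put $e = z - K(f - \beta(z))$. Then $z - z^* = e + (w,\nabla w)$, where $w = -G(\beta(z) - \beta(z^*))$ satisfies
\[
-\Delta w + \langle a, (w,\nabla w) \rangle = -\langle a, e \rangle.
\]
By \eqref{LinearEstimate}, $\|z - z^*\|$ is bounded by a fixed multiple of $\|e\|$. This proves uniqueness and a global error bound. Write $\beta = \beta_1 - \beta_2$, with Lipschitz convex $\beta_i$ vanishing at the origin. It remains to apply remark~\ref{RmCompact} and theorem~\ref{ThSolver}, with $\varepsilon = 0$, to the model $(f + \beta_2(z), \beta_1(z))$.
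\end{proof}

\end{document}
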